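# On constant rank conditions in Moreau-Yosida approximation of conic and eigenvalue functions

Claude

*Autonomous unpublished manuscript*

**Keywords:** convex function, Moreau-Yosida approximation, semismoothness, constant rank, maximum eigenvalue.

LET $f$ be a closed proper convex function on $\mathbb R^n$ and let $\lambda>0$. Newton-type methods for minimizing $f$ work with its Moreau-Yosida approximation

$$F_\lambda(x)=\min_y\Big\{f(y)+\frac1{2\lambda}\|y-x\|^2\Big\}.\tag1$$

Writing $p_\lambda(x)$ for the minimizer, the gradient of $F_\lambda$ is the Lipschitz map

$$G_\lambda(x)=\lambda^{-1}(x-p_\lambda(x))\in\partial f(p_\lambda(x)).\tag2$$

Superlinear convergence of these methods rests on semismoothness [1, 2]. The map $G_\lambda$ is *semismooth* at $\bar x$ if it is directionally differentiable there and

$$\max_{V\in\partial G_\lambda(x)}\|G_\lambda(x)-G_\lambda(\bar x)-V(x-\bar x)\|=o(\|x-\bar x\|),\tag3$$

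where $\partial G_\lambda$ is Clarke's generalized Jacobian. A central case is

$$f(y)=\lambda_{\max}(A(y)),\tag4$$

where $A$ is a $C^2$ map into a space $\mathbb S$ of symmetric block diagonal matrices with fixed block sizes. A single block is allowed.

When all blocks are $1\times1$, Sun and Han [3] answered a question of Qi by proving that $G_\lambda$ is piecewise smooth, and so semismooth, under the constant rank constraint qualification (CRCQ); see also ref. [4]. For larger blocks, semismoothness is known under constraint nondegeneracy [5] and for tame data, such as polynomial $A$ [6]. Andreani, Haeser, Mito, Ramírez and Silveira [7] extended CRCQ to second-order cone and semidefinite constraints. It is natural to ask whether the theorem of Sun and Han extends with it, and more generally what happens at degenerate points when the data are only smooth.

We answer the first question and give a generic answer to the second.

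- If the epigraph of $f$ is locally the preimage of a semialgebraic cone under a $C^2$ map, with an error bound, then a version of CRCQ that is uniform over the faces of the cone implies semismoothness (Theorem 1). For polyhedral cones this version is CRCQ itself.
- The CRCQ of ref. [7] alone does not imply semismoothness, even for a strongly convex function (4) with $C^\infty$ data (Theorem 2).
- For semidefinite constraints with an error bound, no rank condition is needed at an isolated degeneracy of order $k$, provided the data are $C^{k+1}$ (Theorem 3). Consequently, in a generic $C^\infty$ family of functions (4) with finitely many parameters, every convex member has $G_\lambda$ semismooth everywhere (Theorem 4).

Throughout, $\bar y=p_\lambda(\bar x)$, $\bar u=(\bar y,f(\bar y))$, and $u=(y,t)\in\mathbb R^N$ with $N=n+1$. "Definable" means definable in a fixed o-minimal structure over the reals [8]; the reader may read "semialgebraic".

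We say that $(H,K)$ *represents* $f$ at $\bar u$ if $K$ is a closed convex definable cone in a Euclidean space, $H$ is a $C^2$ map on an open neighborhood $U$ of $\bar u$, the set $\Gamma=\{u\in U:H(u)\in K\}$ equals $U\cap\operatorname{epi}f$, and for some $\kappa$

$$\operatorname{dist}(u,\Gamma)\le\kappa\operatorname{dist}(H(u),K)\quad\text{for }u\text{ near }\bar u.\tag5$$

Robinson's constraint qualification implies (5). The representation is *reduced* if $K$ is pointed and $H(\bar u)=0$. A function (4) is represented by $H=tI-A(y)$ and the positive semidefinite cone $\mathbb S_+$. Eliminating the smaller eigenvalues of $A(\bar y)$ by a Schur complement gives a reduced representation.

For a reduced representation and a face $F$ of $K$, let $\pi_F$ be the orthogonal projection onto $F^\perp$. Let $s_1\ge s_2\ge\cdots$ denote singular values.

**Constant Rank Constraint Qualification (CRCQ) [7].** There is a neighborhood of $\bar u$ on which, for every face $F$, the rank of $\pi_FH'(u)$ is constant. In addition, $H'(\bar u)^*K^\circ$ is closed, which is automatic under Robinson's condition.

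**Uniform Constant Rank Constraint Qualification (UCRCQ).** There are a neighborhood of $\bar u$ and a constant $C$ such that, for all $u$ in that neighborhood,

$$s_j(\pi_FH'(u))\le C\,s_j(\pi_FH'(\bar u))\quad\text{for all }j\text{ and all faces }F.\tag6$$

**Remark 1.** UCRCQ implies constancy of the ranks, by (9) below. The converse holds whenever the positive singular values of the maps $\pi_FH'(\bar u)$ are bounded away from zero. Thus UCRCQ holds in each of the following cases.

(a) $K$ is polyhedral and CRCQ holds. For $H=(t-f_i(y))_i$, taken over the active indices, this is the hypothesis of ref. [3].

(b) $H'(\bar u)$ is onto, which is constraint nondegeneracy.

(c) $f(y,w)=\max_i\{f_i(y)+\|w_i\|\}$ at a point with $w=0$, where the $C^2$ convex functions $f_i$ satisfy the CRCQ of ref. [3]. Here $K$ is a product of Lorentz cones. The rank of $\pi_FH'(u)$ depends only on which factors of $F$ are points, rays or whole cones, and the rays range over a compact set.

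Directly from (6), UCRCQ also holds when $H$ is a submersion followed by an arbitrary linear map. Piecewise smoothness cannot be expected in this generality, since it already fails for the projection onto the Lorentz cone in $\mathbb R^3$.

Let $N_\Gamma$ be the normal cone mapping of $\Gamma$. For $u\in\Gamma$ near $\bar u$,

$$N_\Gamma(u)=H'(u)^*N_K(H(u)),\tag7$$

and each $v\in N_\Gamma(u)$ has a multiplier $z$ with $\|z\|\le\kappa\|v\|$. Indeed, by (5), $v$ is a subgradient at $u$ of $\kappa\|v\|\operatorname{dist}(H(\cdot),K)$, and the chain rule applies. The other inclusion in (7) is elementary. Put $\bar v=(G_\lambda(\bar x),-1)\in N_\Gamma(\bar u)$.

We say that a set $\Sigma$ has the *secant property* at $\bar\omega\in\Sigma$ if through every $\omega\in\Sigma$ near $\bar\omega$ there passes a two-sided $C^1$ curve in $\Sigma$ whose velocity at $\omega$ is $\omega-\bar\omega+o(\|\omega-\bar\omega\|)$ as $\omega\to\bar\omega$.

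**Lemma 1.** *If $(H,K)$ represents $f$ at $\bar u$ and $\operatorname{gph}N_\Gamma$ has the secant property at $(\bar u,\bar v)$, then $G_\lambda$ is semismooth at $\bar x$.*

*Proof.* Let $\delta=\|x-\bar x\|$, $y=p_\lambda(x)$ and $g=G_\lambda(x)$. The subgradient inequalities at $y$ and $\bar y$ give $f(y)-f(\bar y)=O(\delta)$. So $\omega=((y,f(y)),(g,-1))$ is a point of $\operatorname{gph}N_\Gamma$ within $O(\delta)$ of $(\bar u,\bar v)$.

Write the curve through $\omega$ as $((y(\tau),t(\tau)),(g(\tau),-\beta(\tau)))$. For small $\tau$ we have $\beta(\tau)>0$, hence $g(\tau)/\beta(\tau)\in\partial f(y(\tau))$. This vector is therefore the value of $G_\lambda$ at $x(\tau)=y(\tau)+\lambda g(\tau)/\beta(\tau)$. At $\tau=0$ the derivatives of $g/\beta$ and of $x(\cdot)$ are $g-G_\lambda(\bar x)+o(\delta)$ and $x-\bar x+o(\delta)$. If $G_\lambda$ is differentiable at $x$, the chain rule gives the estimate in (3) for $V=G_\lambda'(x)$. Limits and convex combinations give it for all $V\in\partial G_\lambda(x)$.

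Directional differentiability is known under Robinson's condition [9]. Here is a proof under (5). Fix $h$ and let $\tau\downarrow0$. The functions $\Theta_\tau(y,t)=t+\|y-\bar x-\tau h\|^2/(2\lambda)$ have a common Lipschitz constant $L>0$ near $\bar u$. The minimizer $u_\tau=(y_\tau,t_\tau)$ of $\Theta_\tau$ on $\Gamma$ has $y_\tau=p_\lambda(\bar x+\tau h)$ and lies in a closed ball $B(\bar u,C_0\tau)$.

Let $\tilde H$ be the second-order Taylor polynomial of $H$ at $\bar u$. Choose, definably in $\tau$, a minimizer $\tilde u_\tau$ of $\Theta_\tau+2\kappa L\operatorname{dist}(\tilde H(\cdot),K)$ on that ball. Let $\hat u_\tau$ be a point of $\Gamma$ nearest to $\tilde u_\tau$. Since $H-\tilde H=o(\tau^2)$ on the ball, (5) gives

$$\Theta_\tau(\hat u_\tau)+L\|\hat u_\tau-\tilde u_\tau\|\le\Theta_\tau(u_\tau)+o(\tau^2).$$

By strong convexity, $\Theta_\tau(\hat u_\tau)\ge\Theta_\tau(u_\tau)+\|\hat y_\tau-y_\tau\|^2/(2\lambda)$. Hence $y_\tau=\tilde y_\tau+o(\tau)$. The bounded definable curve $(\tilde y_\tau-\bar y)/\tau$ has a limit, and therefore so does $(y_\tau-\bar y)/\tau$. ∎

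The next lemma adapts the curve selection argument of ref. [6].

**Lemma 2.** *Let $\Xi$ be a bounded definable set and $\rho$ a polynomial map. There is a function $\varepsilon(\delta)\le1$, tending to $0$ with $\delta$, such that through each $\xi\in\Xi$ there passes a $C^1$ curve in $\Xi$ whose velocity $X$ satisfies*

$$\|X\|\le\varepsilon(\delta),\qquad\|\rho'(\xi)X-\rho(\xi)\|\le\varepsilon(\delta)\,\delta,\qquad\text{where }\delta=\|\rho(\xi)\|.\tag8$$

*If $\Xi$ is semialgebraic, then $\varepsilon(\delta)=O(\delta^\gamma)$ for some $\gamma>0$.*

*Proof.* If $\rho(\xi)=0$, take a constant curve. Partition $\Xi$ into finitely many definable $C^1$ manifolds. For $\rho(\xi)\ne0$, let $e(\xi)\le1$ be the minimum of

$$\|X\|+\|\rho'(\xi)X-\rho(\xi)\|/\|\rho(\xi)\|$$

over the vectors $X$ tangent at $\xi$ to its manifold. Let $\varepsilon(\delta)$ be the supremum of $e$ on $\{\|\rho\|=\delta\}$, or $0$ if that set is empty. This function is definable.

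Suppose it does not tend to $0$. Definable choice gives a curve $\xi(\delta)$ with $\|\rho(\xi(\delta))\|=\delta$ and $e(\xi(\delta))\ge c>0$. For small $\delta$ this curve is $C^1$ and lies in one manifold. Any bounded definable function $a$ satisfies $\delta a'(\delta)\to0$, because the limit exists in $[-\infty,\infty]$ and a nonzero limit would make $a$ unbounded. Apply this to $\xi(\delta)$ and to $\rho(\xi(\delta))/\delta$. The vector $X=\delta\xi'(\delta)$ then shows that $e(\xi(\delta))\to0$, a contradiction.

The last assertion holds for every semialgebraic function tending to $0$. ∎

From now on we translate so that $\bar u=0$. The main tool is a rank theorem whose neighborhood and constants are independent of the face, and in which the face enters only through a bounded finite-dimensional parameter. The use of dominated minors resembles the integral closure conditions of equisingularity theory [10].

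**Lemma 3.** *Assume UCRCQ. Fix $k$, let $\mathscr F_k$ be the set of faces with $\operatorname{rank}\pi_FH'(0)=k$, and put $E_F=\ker\pi_FH'(0)$. There are vectors $\theta_F$ $(F\in\mathscr F_k)$ depending definably on $\pi_F$, a bounded open set $\Theta$ containing them, a radius $r>0$, and a $C^1$ map $\Psi$ on $\Theta\times\{\|d\|<r\}$ with the following properties.*

(a) *Uniformly in $\theta$, $\ \Psi=d+O(\|d\|^2)$, $\ \partial_d\Psi=I+O(\|d\|)$ and $\partial_\theta\Psi=O(\|d\|)$.*

(b) *If $d\in E_F$ and $\|d\|<r$, then $H(\Psi(\theta_F,d))\in\operatorname{span}F$.*

(c) *If $\|u\|<r$ and $H(u)\in\operatorname{span}F$, then $u=\Psi(\theta_F,d)$, where $d$ is the orthogonal projection of $u$ onto $E_F$.*

*Proof.* By (6), $\pi_FH'(u)$ has rank at most $k$. If $k=0$, take $\Psi=d$. Let $k\ge1$. All constants below are independent of $F\in\mathscr F_k$.

*Step 1: minors.* For $j\le k$, let $\sigma_j(F)>0$ be the product of the $j$ largest singular values of $\pi_FH'(0)$. This is the norm of the exterior power $\Lambda^j(\pi_FH'(0))$. Let $\mathscr V_j$ be the linear span of the operators $\Lambda^jH'(u)$, with $u$ in the neighborhood where (6) holds. Define linear maps on $\mathscr V_j$ by

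$$T_{F,j}\,\Omega=(\Lambda^j\pi_F)\,\Omega/\sigma_j(F).$$

The finite-dimensional space $\mathscr V_j$ has a basis of operators $\Lambda^jH'(u)$, and (6) bounds $T_{F,j}$ by $C^j$ on each of them. So the maps $T_{F,j}$ are uniformly bounded. Since $u\mapsto\Lambda^jH'(u)$ is a $C^1$ map into $\mathscr V_j$,

$$\|\Lambda^j(\pi_FH'(u))-\Lambda^j(\pi_FH'(0))\|\le C_1\|u\|\,\sigma_j(F).\tag9$$

In particular the rank equals $k$ on a fixed neighborhood of $0$.

*Step 2: the preimage of $\operatorname{span}F$.* Use coordinates $u_1,\dots,u_N$ along the right singular vectors of $\pi_FH'(0)$. Let $\varphi_1,\dots,\varphi_k$ be the components of $\pi_FH$ along its first $k$ left singular vectors, and write $s_j=s_j(\pi_FH'(0))$. Put

$$\Delta(i_1,\dots,i_j)=\det\frac{\partial(\varphi_1,\dots,\varphi_j)}{\partial(u_{i_1},\dots,u_{i_j})},$$

with the empty determinant equal to $1$. By (9), on the cube $\mathscr C=(-r_0,r_0)^N$ we have $\Delta(1,\dots,j)=\sigma_j(1+O(r_0))$, and $\Delta(1,\dots,j-1,i)=\sigma_jO(r_0)$ for $i>j$.

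We claim that, for small $r_0$, each set $Z_j=\{u\in\mathscr C:\varphi_1=\dots=\varphi_j=0\}$ is a $C^1$ graph over the whole cube of the variables $u_{j+1},\dots,u_N$. This is trivial for $j=0$. Assume it for $j-1$, and regard $\varphi_j|_{Z_{j-1}}$ as a function of $u_j,\dots,u_N$. It vanishes at $0$, and its derivative with respect to $u_i$ is

$$\Delta(1,\dots,j-1,i)/\Delta(1,\dots,j-1).$$

This equals $s_j(1+O(r_0))$ for $i=j$ and $s_jO(r_0)$ for $i>j$. So the function is $s_jO(r_0^2)$ where $u_j=0$, and it increases in $u_j$ with slope at least $s_j/2$. It therefore has exactly one zero $u_j\in(-r_0,r_0)$ for each choice of the other variables. The implicit function theorem completes the induction.

Because $\pi_FH'(u)$ has rank $k$, its kernel is the tangent space of $Z_k$ at $u$. Thus $\pi_FH$ is constant on the connected set $Z_k$, and the constant is $0$. Hence

$$\{u\in\mathscr C:H(u)\in\operatorname{span}F\}=Z_k=\{d+\chi_F(d):d\in E_F\cap\mathscr C\}\tag{10}$$

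for a $C^1$ map $\chi_F$ with values in $E_F^\perp$ and $\chi_F(0)=0$.

*Step 3: dependence on $F$.* For a nonzero linear map $\Omega$ on $\Lambda^k\mathbb R^N$, define a matrix $P(\Omega)$ by

$$\langle P(\Omega)a,b\rangle=\langle\Omega(a\wedge\cdot),\Omega(b\wedge\cdot)\rangle/\|\Omega\|^2,$$

using Frobenius products. It depends smoothly on $\Omega$. If $\Omega$ is a multiple of $\Lambda^kM$ and $M$ has rank $k$, the singular value decomposition shows that $P(\Omega)$ is the orthogonal projection onto $(\ker M)^\perp$.

Put $\theta_F=T_{F,k}$, so that $\|\theta_F\Lambda^kH'(0)\|=1$. Let $\Theta$ be a bounded open set containing all $\theta_F$ on which $\|\theta\Lambda^kH'(0)\|>1/2$. For $\theta\in\Theta$ and small $u$, set

$$P(\theta,u)=P(\theta\Lambda^kH'(u)),\qquad S(\theta,u)=\big(I+P(\theta,u)-P(\theta,0)\big)^{-1}.$$

Then $S$ is $C^1$ with bounded derivatives, and $S(\theta,0)=I$. Define $\Psi(\theta,d)=\gamma(1)$, where

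$$\gamma'(s)=S(\theta,\gamma(s))\,d,\qquad\gamma(0)=0.\tag{11}$$

For small $d$ the solution exists and is $O(\|d\|)$. Equation (11) and its variational equations give (a).

Take $r_0$ so small that $S(\theta,\cdot)$ is defined on $\mathscr C$. For $d\in E_F\cap\mathscr C$, consider $\gamma(s)=sd+\chi_F(sd)$. It satisfies $P(\theta_F,\gamma)\gamma'=0$ and $(I-P(\theta_F,0))\gamma'=d$, so it solves (11). Hence $\Psi(\theta_F,d)=d+\chi_F(d)$, and (10) gives (b) and (c) for small $r\le r_0$. ∎

**Theorem 1.** *Suppose that $f$ has a reduced representation $(H,K)$ at $\bar u$ that satisfies UCRCQ. Then $G_\lambda$ is semismooth at $\bar x$. If moreover $K$ is semialgebraic and $H''$ is Lipschitz, the right side of* (3) *is $O(\|x-\bar x\|^{1+\gamma})$ for some $\gamma>0$.*

*Proof.* We verify the secant property. Put $R=\kappa(\|\bar v\|+1)$ and $B(z)=\nabla^2\langle z,H\rangle(0)$. For each of the finitely many pairs $(k,l)$, let $\Xi$ be the set of tuples $\xi=(b,\theta,d,z)$ such that

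- $b=(b_1,\dots,b_l)$ consists of linearly independent unit vectors of $K$, and $F=K\cap\operatorname{span}b$ is a face in $\mathscr F_k$;
- $\theta=\theta_F$, $d\in E_F$ and $\|d\|<r$;
- $z\in K^\circ\cap F^\perp$ and $\|z\|\le R$.

This set is bounded and definable. With $u=\Psi(\theta,d)$, compare the maps

$$\Phi(\xi)=\big(u,\ H'(u)^*z-\bar v\big),\qquad\rho(\xi)=\big(d,\ H'(0)^*z+B(z)d-\bar v\big).$$

The first is $C^1$ and the second is polynomial. By Lemma 3(a) and continuity of $H''$, as $d\to0$ we have, uniformly in $\xi$ and in $X=(\dot b,\dot\theta,\dot d,\dot z)$,

$$\Phi(\xi)-\rho(\xi)=o(\|d\|),\qquad\|(\Phi'(\xi)-\rho'(\xi))X\|\le o(1)\|\dot d\|+O(\|d\|)\|X\|.\tag{12}$$

Let $(u,v)\in\operatorname{gph}N_\Gamma$ be near $(0,\bar v)$. Take a multiplier $z$ as in (7), and let $F$ be the face with $H(u)\in\operatorname{ri}F$. Then $z\perp F$. Since $K$ is pointed, $\operatorname{span}F$ has a basis $b$ of unit vectors of $F$ in which all coordinates of $H(u)$ are positive; this basis is empty if $H(u)=0$. Lemma 3(c) provides $d$ with $\|d\|\le\|u\|$ such that $\xi=(b,\theta_F,d,z)$ lies in one of the sets $\Xi$ and $\Phi(\xi)=(u,v-\bar v)$. By (12), $\delta=\|\rho(\xi)\|$ is asymptotic to $\|(u,v-\bar v)\|$.

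Take the curve $\xi(\tau)$ of Lemma 2, with velocity $X$. Because $d$ is a component of $\rho$, we have $\|d\|\le\delta$ and $\|\dot d\|\le2\delta$. So (8) and (12) give

$$\Phi'(\xi)X=\rho(\xi)+o(\delta)=(u,v-\bar v)+o(\delta).$$

It remains to see that $\Phi(\xi(\tau))+(0,\bar v)$ stays in $\operatorname{gph}N_\Gamma$. Put $u(\tau)=\Psi(\theta(\tau),d(\tau))$. By Lemma 3(b), $H(u(\tau))\in\operatorname{span}b(\tau)$. Its coordinates in the basis $b(\tau)$ are continuous and positive at $\tau=0$, so $H(u(\tau))\in K$ for small $\tau$. The vector $z(\tau)\in K^\circ$ is orthogonal to it. By (7), $H'(u(\tau))^*z(\tau)\in N_\Gamma(u(\tau))$. This proves the secant property, and Lemma 1 applies.

Under the additional hypotheses, the factors $o(1)$ in (12) are $O(\|d\|)$, and $\varepsilon(\delta)=O(\delta^\gamma)$ with $\gamma\le1$. Every error $o(\delta)$ here and in the first part of the proof of Lemma 1 then becomes $O(\delta^{1+\gamma})$. ∎

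Uniformity in (6) cannot be dropped.

**Theorem 2.** *There is a matrix-convex $C^\infty$ map $A$ from $\mathbb R^7$ to the symmetric $9\times9$ matrices, with $A(0)=0$, such that*

(a) *$f=\lambda_{\max}\circ A$ is strongly convex and is minimized at $0$;*

(b) *the constraint $tI-A(y)\succeq0$ satisfies CRCQ and Robinson's condition at $0$;*

(c) *for every $\lambda>0$, $G_\lambda$ is not semismooth at $0$.*

*Proof.* For $\alpha>0$ put

$$\chi(\alpha)=e^{-1/\alpha},\qquad\psi(\alpha)=e^{-1/\alpha+\frac12\sin(1/\alpha)},$$

and extend both by $0$ for $\alpha\le0$. They are $C^\infty$ and nondecreasing, with bounded second derivatives. At $\alpha_j=1/(2\pi j)$ we have $\psi=\chi$ and $\psi'=\chi'/2$. Let

$$M(\alpha,\mu)=-\begin{pmatrix}\alpha&\mu\\ \mu&0\end{pmatrix},\qquad\eta(\alpha,\mu)=\lambda_{\max}(M(\alpha,\mu))=\tfrac12\big(\sqrt{\alpha^2+4\mu^2}-\alpha\big).$$

Define

$$\phi_5(y)=y_7-2(y_1-y_2)+(y_4-y_5)-\psi(y_1)+\chi(y_4),$$

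$$q(y)=\tfrac c2\|y\|^2-\tfrac15(-2y_1+2y_2+y_4-y_5-y_7),$$

$$A(y)=q(y)I+\operatorname{diag}\big(M(y_1,y_3),\,M(y_2,y_3),\,M(y_4,y_6)-y_7I,\,M(y_5,y_6)-y_7I,\,\phi_5(y)\big).$$

For large $c$, $A$ is matrix-convex and $f$ is strongly convex. We have $f=q+\max_{i\le5}\phi_i$, where

$$\phi_1=\eta(y_1,y_3),\quad\phi_2=\eta(y_2,y_3),\quad\phi_3=\eta(y_4,y_6)-y_7,\quad\phi_4=\eta(y_5,y_6)-y_7.$$

*Step 1: the constraint qualifications.* Robinson's condition holds because $\partial_tH=I$. With $s=t-q(y)$, introduce the coordinates

$$a=(s+y_1,\ s+y_2,\ y_3,\ s),\qquad b=(s+y_7+y_4,\ s+y_7+y_5,\ y_6,\ s+y_7).$$

This diffeomorphism of $\mathbb R^8$ does not affect ranks. The blocks of $H=tI-A(y)$ become

$$\begin{pmatrix}a_1&a_3\\a_3&a_4\end{pmatrix},\quad\begin{pmatrix}a_2&a_3\\a_3&a_4\end{pmatrix},\quad\begin{pmatrix}b_1&b_3\\b_3&b_4\end{pmatrix},\quad\begin{pmatrix}b_2&b_3\\b_3&b_4\end{pmatrix},$$

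$$\zeta=2(a_4+a_1-a_2)-(b_4+b_1-b_2)+\psi(a_1-a_4)-\chi(b_1-b_4).$$

The span of a face of the semidefinite cone consists of the matrices with range in a given subspace. For a block diagonal matrix, this requires the range of the $i$th block to lie in a subspace $W_i$. This description applies whether we use the full $9\times9$ cone or the product of the five smaller cones.

The first four requirements define a fixed subspace $E=E^a\times E^b$ of $\mathbb R^8$. The kernel of $\pi_FH'(u)$ is either $E$ or $E\cap\ker\zeta'(u)$. It therefore suffices to show that $\zeta'(u)$ is nonzero on every nonzero $E$, for all $u$ in the neighborhood where $0\le\psi',\chi'<1$.

Suppose $E^a\ne0$. If $(1,0)\in W_1$, then $(1,0,0,0)\in E^a$. If $(1,0)\in W_2$, then $(0,1,0,0)\in E^a$. Otherwise each of $W_1,W_2$ is zero or a line spanned by a vector $(\sigma,1)$, and a nonzero element of $E^a$ must be a multiple of $(\sigma^2,\sigma^2,\sigma,1)$. On these three vectors $\zeta'(u)$ takes the values

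$$2+\psi',\qquad-2,\qquad2-\psi'+\sigma^2\psi'.$$

If $E^b\neq0$, the same argument gives the values $-1-\chi'$, $\,1$ and $-(1-\chi'+\sigma^2\chi')$. None of these vanishes, which proves (b).

*Step 2: a sequence of kinks.* Note that $\eta(\alpha_j,0)=0$ and $\nabla\eta(\alpha_j,0)=0$. Choose $\mu_j,\nu_j>0$ with $\eta(\alpha_j,\nu_j)=2\eta(\alpha_j,\mu_j)$. Take them so small that $\mu_j$, $\nu_j$ and $\eta(\alpha_j,\mu_j)$ are at most $\alpha_j$, and that $\|\nabla\eta\|\le\alpha_j\chi'(\alpha_j)$ at both $(\alpha_j,\mu_j)$ and $(\alpha_j,\nu_j)$. Put

$$y^j=\big(\alpha_j,\alpha_j,\mu_j,\alpha_j,\alpha_j,\nu_j,\eta(\alpha_j,\mu_j)\big).$$

The five functions $\phi_i$ are smooth near $y^j$ and equal at $y^j$. Let

$$\Delta(y)=\psi(y_1)-\chi(y_4)+2\eta(y_1,y_3)-\eta(y_4,y_6).$$

Then $2\phi_1-\phi_3-\phi_5=\Delta+2(y_1-y_2)-(y_4-y_5)$. Since $\partial_\alpha\eta<0$ for $\mu\ne0$, equality of all the $\phi_i$ near $y^j$ forces $y_1=y_2$, $y_4=y_5$ and $\Delta=0$. Moreover,

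$$n_j:=\nabla\Delta(y^j)/\chi'(\alpha_j)=\tfrac12e_1-e_4+O(\alpha_j).\tag{13}$$

The span of the differences of the gradients $\nabla\phi_i(y^j)$ contains $e_1-e_2$, $e_4-e_5$, $n_j$, and a vector with nonzero seventh component. As $n_j$ has no components along $e_2,e_5,e_7$, the five gradients are affinely independent for large $j$.

*Step 3: failure of semismoothness.* By the choice of the linear term of $q$,

$$g^j=\nabla q(y^j)+\tfrac15\sum_i\nabla\phi_i(y^j)=O(\alpha_j).$$

Since $g^j\in\partial f(y^j)$, passing to the limit gives $0\in\partial f(0)$. This proves (a) and shows $G_\lambda(0)=0$.

Put $x^j=y^j+\lambda g^j=O(\alpha_j)$, so that $p_\lambda(x^j)=y^j$. For $x$ near $x^j$, affine independence forces the five multipliers at $p_\lambda(x)$ to be near $1/5$. All five functions are therefore active, and $\Delta(p_\lambda(x))=0$. Differentiating gives $n_j^{\mathrm T}(I-\lambda V)=0$ for every $V\in\partial G_\lambda(x^j)$. By (2) and (13),

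$$\lambda\langle n_j,G_\lambda(x^j)-Vx^j\rangle=-\langle n_j,y^j\rangle=\tfrac12\alpha_j+O(\alpha_j^2).$$

So (3) fails at $\bar x=0$. ∎

We turn to degenerate points at which no constant rank condition is assumed. For $K=\mathbb S_+$, nondegeneracy at $u\in\Gamma$ means that $Z\mapsto(H'(u)^*Z,\,H(u)Z)$ is injective on $\mathbb S$. The next theorem lets this fail at $\bar u$ to any finite order. Its hypothesis is modeled on Kuo's condition for sufficiency of jets [11].

**Theorem 3.** *Let $(H,\mathbb S_+)$ represent $f$ at $\bar u$, not necessarily in reduced form, with $H$ of class $C^{k+1}$ for an integer $k\ge1$. Suppose that for some $c>0$*

$$\|H'(u)^*Z\|+\|H(u)Z\|\ge c\,\|u-\bar u\|^k\|Z\|\tag{14}$$

*for all $Z\in\mathbb S$ and all $u\in\Gamma$ near $\bar u$. Then $G_\lambda$ is semismooth at $\bar x$.*

*Proof.* Again $\bar u=0$, and $R$ and $B$ are as in the proof of Theorem 1. At points $(0,v)$ of $\operatorname{gph}N_\Gamma$, the required curves come from Lemma 2, applied to $\{Z\in N_K(H(0)):\|Z\|\le R\}$ and the map $Z\mapsto H'(0)^*Z-\bar v$.

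For the other points, let $\tilde H$ be the Taylor polynomial of $H$ of order $k+1$. Let $\Xi$ be the bounded semialgebraic set of tuples $\xi=(u,W,Z,e)$ with

$$0<\|u\|\le1,\quad W\in K,\quad Z\in N_K(W),\quad\|Z\|\le R,\quad\|e\|\le1,\quad W=\tilde H(u)+\|u\|^{k+1}e.$$

Put $\rho(\xi)=(u,\ H'(0)^*Z+B(Z)u-\bar v)$.

A point $(u,v)\in\operatorname{gph}N_\Gamma$ near $(0,\bar v)$ with $u\ne0$ gives such a tuple, with $W=H(u)$, with $Z$ a multiplier, and with $e=o(1)$. Moreover $\rho(\xi)=(u,v-\bar v)+o(\|u\|)$. Let $\delta=\|\rho(\xi)\|$, and take the curve of Lemma 2, with velocity $(\dot u,\dot W,\dot Z,\dot e)$. Then $\|u\|\le\delta$, $\|\dot u\|\le2\delta$, and $\dot Z,\dot e=o(1)$. Differentiating the last relation in the definition of $\Xi$ gives

$$\dot W-H'(u)\dot u=(\tilde H'(u)-H'(u))\dot u+(k+1)\|u\|^{k-1}\langle u,\dot u\rangle e+\|u\|^{k+1}\dot e=\|u\|^k\,o(\delta).$$

Consider the map $(\hat u,P)\mapsto P^{\mathrm T}H(\hat u)P$, where $P$ ranges over the invertible block diagonal matrices. Its derivative at $(u,I)$ is

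$$\mathscr L(h,Y)=H'(u)h+Y^{\mathrm T}H(u)+H(u)Y,$$

and $\mathscr L^*Z=(H'(u)^*Z,\,2H(u)Z)$. By (14), $\mathscr L$ has a right inverse of norm $O(\|u\|^{-k})$. So there is a pair $(h,Y)=o(\delta)$ with $\mathscr L(\dot u+h,Y)=\dot W$. Since the map is a submersion, $W(\tau)$ lifts to a $C^1$ curve $(\hat u(\tau),P(\tau))$ through $(u,I)$ with velocity $(\dot u+h,Y)$.

Congruence preserves $K$. Hence $\hat u(\tau)\in\Gamma$ and $P(\tau)Z(\tau)P(\tau)^{\mathrm T}\in N_K(H(\hat u(\tau)))$. The curve

$$\big(\hat u(\tau),\ H'(\hat u(\tau))^*[P(\tau)Z(\tau)P(\tau)^{\mathrm T}]\big)$$

therefore lies in $\operatorname{gph}N_\Gamma$ and passes through $(u,v)$. Its velocity is

$$\big(\dot u,\ H'(0)^*\dot Z+B(Z)\dot u+B(\dot Z)u\big)+o(\delta).$$

By (8) this equals $(u,v-\bar v)+o(\delta)$. Lemma 1 completes the proof. ∎

For functions (4), condition (14) is generic in two senses. Let the columns of $E$ form an orthonormal basis of the top eigenspace of $A(\bar y)$, chosen block by block. Put $\mathbb S'=E^{\mathrm T}\mathbb SE$ and $Lh=E^{\mathrm T}(A'(\bar y)h)E$.

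**Theorem 4.** (a) *There is a closed null set $\mathscr N$ of linear maps $\mathbb R^n\to\mathbb S'$, depending only on $n$ and $\mathbb S'$, with the following property. If $A$ is $C^2$, the function* (4) *is convex and $L\notin\mathscr N$, then $G_\lambda$ is semismooth at $\bar x$.*

(b) *For every $q\ge0$ there is an open dense subset of $C^\infty(\mathbb R^q\times\mathbb R^n,\mathbb S)$, in the Whitney topology, whose elements $A$ have the following property. For every $w\in\mathbb R^q$ such that $f=\lambda_{\max}(A(w,\cdot))$ is convex, and every $\lambda>0$, the map $G_\lambda$ is semismooth on all of $\mathbb R^n$.*

*Proof.* We use $H=tI-A(y)$, and may assume $\dim\mathbb S\ge2$.

(a) Let $\mathscr N$ consist of those $L$ for which there are a unit vector $(h,\tau)$ and a unit matrix $Z'\in\mathbb S'$ with

$$\tau I-Lh\succeq0,\qquad(\tau I-Lh)Z'=0,\qquad\operatorname{tr}Z'=0,\qquad L^*Z'=0.\tag{15}$$

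This set is closed, and (15) forces $h\ne0$. On $\{h\ne0\}$ the map $(L,h,\tau)\mapsto\tau I-Lh$ is a submersion. By Sard's theorem, for almost every $L$ the map $(h,\tau)\mapsto\tau I-Lh$ is transversal there to each manifold of matrices with prescribed block ranks. The normal space of such a manifold at $W$ is $\{Z':WZ'=0\}$, so transversality excludes (15). Thus $\mathscr N$ is null.

Suppose (14) fails for $k=1$. Then there are $u_j\in\Gamma\setminus\{\bar u\}$ tending to $\bar u$, and unit matrices $Z_j$, for which its left side is $o(\|u_j-\bar u\|)$. Pass to limits $(h,\tau)$ of $(u_j-\bar u)/\|u_j-\bar u\|$ and $Z$ of $Z_j$. From $H(\bar u)Z=0$ we get $Z=EZ'E^{\mathrm T}$, and $H'(\bar u)^*Z=0$ gives the last two relations in (15). Since $E^{\mathrm T}H(\bar u)=0$, dividing $E^{\mathrm T}H(u_j)E$ and $E^{\mathrm T}H(u_j)Z_jE$ by $\|u_j-\bar u\|$ gives the first two in the limit. So $L\in\mathscr N$, and (a) follows from Theorem 3.

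(b) Let $\mathscr D$ be the closed semialgebraic set of degenerate 1-jets. These are the pairs $(A_0,A_1)$ for which some unit $Z\in\mathbb S$ satisfies

$$(\lambda_{\max}(A_0)I-A_0)Z=0,\qquad\operatorname{tr}Z=0,\qquad A_1^*Z=0.$$

Fix the multiplicity of the top eigenvalue in each block, and let $\mu$ be the dimension of the solution space of the first equation. The matrices $A_0$ with these multiplicities have codimension $\mu-1$. The admissible $Z$ form a sphere of dimension $\mu-2$, and $A_1^*Z=0$ imposes $n$ conditions. Hence $\mathscr D$ has codimension at least $n+1$.

Put $l=n+q+1$ and $j^1A(y)=(A(y),A'(y))$. We first show that it suffices to have, for some $c>0$ and all $y$ near $\bar y$,

$$\operatorname{dist}(j^1A(y),\mathscr D)\ge c\|y-\bar y\|^{2l-1}.\tag{16}$$

Let $\sigma$ be the minimum of the left side of (14) over unit $Z$. It is a continuous semialgebraic function of $(j^1A(y),t)$. On the set $t\ge\lambda_{\max}(A_0)$ it vanishes only if equality holds and the jet lies in $\mathscr D$. Łojasiewicz's inequality [8] gives an integer $\beta\ge1$ such that, on $\Gamma$ near $\bar u$,

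$$\big(\operatorname{dist}(j^1A(y),\mathscr D)+t-f(y)\big)^\beta\le C\sigma.$$

Also $\|u-\bar u\|\le C(\|y-\bar y\|+t-f(y))$. So (16) implies (14) with $k=(2l-1)\beta$, and Theorem 3 applies to $C^\infty$ data.

Next, let $\mathscr D_l$ be the set of polynomial maps $\mathbb R^n\to\mathbb S$ of degree at most $2l$ whose 1-jets lie in $\mathscr D$ at $l$ distinct points. The 1-jets at distinct points $y^1,\dots,y^l$ can be prescribed freely, using the polynomials

$$\prod_{j\ne i}\frac{\|y-y^j\|^2}{\|y^i-y^j\|^2}\tag{17}$$

multiplied by affine maps. Therefore the semialgebraic set $\mathscr D_l$, and with it its closure, has codimension at least $l(n+1)-ln=l$.

Suppose (16) fails at $\bar y$, which we take to be $0$. Then it also fails for the Taylor polynomial $\hat A$ of order $2l$. By semialgebraicity,

$$\min_{\|y\|=r}\operatorname{dist}(j^1\hat A(y),\mathscr D)=o(r^{2l-1})\qquad(r\downarrow0).$$

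Choose minimizers $y^i$ on the spheres $\|y\|=ir$, for $i=1,\dots,l$. They are at least $r$ apart. By (17), we can move all $l$ jets into $\mathscr D$ by adding to $\hat A$ a polynomial of degree at most $2l-1$ with coefficients $O(r^{1-2l})\,o(r^{2l-1})=o(1)$. Hence $\hat A$ lies in the closure of $\mathscr D_l$.

Thus (16) can fail at $(w,\bar y)$ only if the $2l$-jet of the family there lies in a fixed closed semialgebraic set of codimension greater than $n+q$. By Thom's jet transversality theorem [12], the families whose jets avoid such a set form an open dense subset. ∎

**Remark 2.** Part (a) allows any multiplicity of the top eigenvalue, whereas nondegeneracy requires $\dim\mathbb S'\le n+1$. Part (b) is in the spirit of Tougeron's theorem that finite determinacy holds in general [13]. It covers failures of CRCQ that no small perturbation removes. For example, if $n=q=1$ and $f=\max\{f_1,f_2\}$ with $f_1-f_2=w-y^2$, then every nearby family has a member for which $f_1-f_2$ has a double zero.

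**Remark 3.** If $f$ is strongly convex and one of Theorems 1, 3 and 4 applies at its minimizer, the generalized Newton method for $G_\lambda(x)=0$ converges locally superlinearly [1]. In the example of Theorem 2, by contrast, a Newton step from $x^j$ reduces the error by at most a fixed factor. The conditions (6) and (14) are sufficient for semismoothness, and we do not claim that they are necessary. The sequential constant rank conditions of ref. [14] are different from the CRCQ considered here and are not treated.

## References

1. Qi, L., Sun, J., A nonsmooth version of Newton's method, *Mathematical Programming*, 1993, 58: 353.
2. Fukushima, M., Qi, L., A globally and superlinearly convergent algorithm for nonsmooth convex minimization, *SIAM J. Optimization*, 1996, 6: 1106.
3. Sun, D., Han, J., On a conjecture in Moreau-Yosida approximation of a nonsmooth convex function, *Chinese Science Bulletin*, 1997, 42: 1423.
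4. Mifflin, R., Qi, L., Sun, D., Properties of the Moreau-Yosida regularization of a piecewise $C^2$ convex function, *Mathematical Programming*, 1999, 84: 269.
5. Meng, F., Sun, D., Zhao, G., Semismoothness of solutions to generalized equations and the Moreau-Yosida regularization, *Mathematical Programming*, 2005, 104: 561.
6. Bolte, J., Daniilidis, A., Lewis, A., Tame functions are semismooth, *Mathematical Programming*, 2009, 117: 5.
7. Andreani, R., Haeser, G., Mito, L. M., Ramírez, H., Silveira, T. P., First- and second-order optimality conditions for second-order cone and semidefinite programming under a constant rank condition, *Mathematical Programming*, 2023, 202: 473; arXiv:2107.04693.
8. van den Dries, L., Miller, C., Geometric categories and o-minimal structures, *Duke Mathematical Journal*, 1996, 84: 497.
9. Bonnans, J. F., Cominetti, R., Shapiro, A., Sensitivity analysis of optimization problems under second order regular constraints, *Mathematics of Operations Research*, 1998, 23: 806.
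10. Teissier, B., Variétés polaires II: multiplicités polaires, sections planes, et conditions de Whitney, in *Algebraic Geometry* (La Rábida, 1981), Lecture Notes in Mathematics 961, Springer, 1982, 314.
11. Kuo, T.-C., Characterizations of $v$-sufficiency of jets, *Topology*, 1972, 11: 115.
12. Golubitsky, M., Guillemin, V., *Stable Mappings and Their Singularities*, Springer, 1973.
13. Tougeron, J.-C., *Idéaux de fonctions différentiables*, Springer, 1972.
14. Andreani, R., Haeser, G., Mito, L. M., Ramírez, H., Sequential constant rank constraint qualifications for nonlinear semidefinite programming with applications, arXiv:2106.00775, 2021.
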